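\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\DOF}{\mathrm{DOF}}
\newcommand{\hd}{\mathsf{h}}

\begin{document}
\title{Real Interference Alignment for Every Fully Connected Channel: Degrees of Freedom and Rational Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user Gaussian Interference Channel (GIC) with real, time invariant gains has $\frac K2$ Degrees-Of-Freedom (DOF) for almost all gains. We determine the loss from $\frac K2$, up to factors depending only on $K$, for \emph{every} such channel with $K\ge3$ and nonzero gains. The loss is of order $1/D$, where $D$ measures the degree and the coefficient size needed to write a normalized direct gain as a rational function of the normalized cross gains. We also find the exact leading constant of the loss when the cross gains are fixed and the direct gains are rationals of growing height. This second result covers all three-user channels with nonzero rational gains, and a class of $K$-user channels with circulant cross gains that includes the symmetric channel. The converses hold for arbitrary codes and rest on a Pl\"unnecke-type inequality for mutual information.
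\end{abstract}

\begin{IEEEkeywords}
Interference channels, interference alignment, degrees of freedom, rational complexity, sumset inequalities.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterference} alignment allows each of many users to keep half of a shared channel. Cadambe and Jafar \cite{CJ} proved this for varying gains. For real and time invariant gains, Motahari, Oveis-Gharan, Maddah-Ali, and Khandani \cite{MOMK} used real interference alignment to show that the total DOF of the $K$-user GIC is $\frac K2$ for almost all channel realizations. Their theorem does not say which channels are exceptional, or how much these channels lose.

Exceptional channels are dense. Etkin and Ordentlich \cite{EO} showed that the DOF is below $\frac K2$ when $K\ge3$ and all gains are nonzero rationals. Wu, Shamai, and Verd\'u \cite{WSV} sharpened their bounds by entropic sumset inequalities. In the other direction, Stotz and B\"olcskei \cite{SB} gave an explicit sufficient condition for $\frac K2$. G\"ul, Stotz, Jafar, B\"olcskei, and Shamai \cite{GSJBS} weakened it to the requirement that, after scaling, no direct gain be a quotient of integer polynomials in the cross gains. They proved this condition necessary outside an unspecified set of measure zero. The channels that violate the condition also form a set of measure zero, so this does not bound the loss of a given channel. In this paper we give upper and lower bounds of the same order on the loss of every fully connected channel.

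Let $K\ge3$, and let $h_{ij}\neq0$ be the gain from Transmitter $j$ to Receiver $i$. Scaling rows and columns of $(h_{ij})$ changes powers and noise variances by constant factors, and so preserves the DOF. Such scalings bring the channel to a unique \emph{standard} form, in which
\[
h_{1j}=h_{j1}=1\quad(2\le j\le K),\qquad h_{23}=1 .
\]
Indeed, these $2K-1$ links form a spanning tree on the transmitters and receivers. We write $G_1,\dots,G_K$ for the direct gains of the standard form, and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_r)$ for its remaining $r=K^2-3K+1$ cross gains. For $K=3$ this is the standard model used in \cite{MOMK}, where $\lambda_1=h_{32}$ is called $G_0$. The \emph{length} of a polynomial is the sum of the absolute values of its coefficients.

\begin{definition}
The \emph{rational complexity} $D$ of the channel is the least positive integer for which some direct gain can be written as
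\[
G_i=\frac{p(\boldsymbol\lambda)}{q(\boldsymbol\lambda)},\qquad q(\boldsymbol\lambda)\ne0,
\]
where $p$ and $q$ are integer polynomials of total degree at most $D$ and length at most $2^D$. If no direct gain lies in the field $\mathbb Q(\boldsymbol\lambda)$, we put $D=\infty$ and $1/D=0$.
\end{definition}

\begin{theorem}\label{main}
Let $K\ge3$. Every $K$-user GIC with real, nonzero, time invariant gains satisfies
\[
\frac{1}{700K^2D}\;\le\;\frac K2-\DOF\;\le\;\frac{K^5}{D}.
\]
\end{theorem}

The field $\mathbb Q(\boldsymbol\lambda)$ is countable, so $D=\infty$ for almost all channels, and Theorem~\ref{main} contains the theorem of \cite{MOMK}. It also shows that the channels losing at least a given $\epsilon>0$ lie on finitely many algebraic hypersurfaces.

For a family of exceptional channels we find the leading constant as well. The \emph{height} of a fraction $a/b$ in lowest terms is $\max\{|a|,|b|\}$.

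\begin{theorem}\label{sharp}
Let $K\ge3$. Fix real numbers $c_1,\dots,c_{K-1}$ whose $K$th powers are nonzero integers with greatest common divisor one, and put $\nu=(\sum_kc_k^2)^{1/2}$. Consider channels whose cross gains can be scaled to $h_{i,i+k}=c_k$, with indices modulo $K$, and whose standard direct gains $G_1,\dots,G_K$ are nonzero rationals. If $N$ is the least of their heights, then, uniformly as $N\to\infty$,
\[
\frac K2-\DOF=(1+o(1))\,\frac{K\log\nu}{4\log N}.
\]
\end{theorem}

A standard three-user channel with $G_0=u/v$ in lowest terms can be scaled to $c_1=v^{1/3}$, $c_2=u^{1/3}$. Hence, for every fixed nonzero rational $G_0$ and nonzero rational direct gains,
\[
\DOF=\frac32-(1+o(1))\,\frac{3\log\left(|u|^{2/3}+|v|^{2/3}\right)}{8\log N}.
\]
The symmetric $K$-user channel, with unit cross gains and a rational direct gain of height $N$, has
\[
\DOF=\frac K2-(1+o(1))\,\frac{K\log(K-1)}{8\log N}.
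\]

\begin{remark}
The notion of rational complexity is adapted from Tao \cite{Tao}, who introduced it for sum-difference exponents with boundedly many slopes. He conjectured that these exponents fall short of $2$ by order $1/D$, and Li \cite{Li} proved the conjecture. Theorem~\ref{main} is a counterpart of that result, which concerns finite sets and rational slopes and involves no noise. Our achievability proof for Theorem~\ref{main} compares sets of polynomial values at nearby degrees, a device used in \cite{Li} and, qualitatively, in \cite{GSJBS}. For the opposite bound Li uses polynomial interpolation. We use a different argument, which handles real gains and noise and also gives the constant in Theorem~\ref{sharp}.
\end{remark}

\begin{remark}
The dependence on $K$ in Theorem~\ref{main} is not optimized. Neither theorem gives the exact DOF of an individual exceptional channel.
\end{remark}

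\section{Alignment and Its Limits}
The proofs have three ingredients:
\begin{enumerate}
\item A coding scheme that turns finite constellations into DOF without any Diophantine condition.
\item Rules for comparing the information carried by noisy sums.
\item A Pl\"unnecke-type inequality that controls many successive multiplications by cross gains.
\end{enumerate}

An example shows what to expect. Let $K=3$, let $G_0$ be transcendental, and let $G_1=G_0^D$. The scheme of \cite{MOMK} uses the directions $1,G_0,\dots,G_0^m$, and its loss is of order $1/m$. Once $m$ exceeds $D$, signal and interference share a direction at Receiver 1, so the scheme stops at a loss of order $1/D$. The converse must show that every code meets such an obstruction. A general relation of complexity $D$ has on the order of $D^r$ monomials, and paying for them one at a time would give a much weaker bound. The third ingredient avoids this.

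Logarithms are to base two, $P$ is the power constraint, and $L=\frac12\log P$. Entropy is denoted by $H$ and differential entropy by $\hd$.

We begin with the coding scheme. The following lemma is due to Stotz and B\"olcskei \cite{SB}, who derived it from Hochman's theorem on self-similar measures. We include a direct proof.

\begin{lemma}\label{coding}
Let $\Psi_1,\dots,\Psi_K$ be independent copies of a nonconstant, finitely supported real random variable $\Psi$, and put $V_i=\sum_{j\ne i}h_{ij}\Psi_j$. Suppose that, for every $i$, $H(V_i)\le b$ and $h_{ii}\Psi_i+V_i$ determines $\Psi_i$. Then
\[
\DOF\ge \frac{K\,H(\Psi)}{H(\Psi)+b}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $E>E'>H(\Psi)+b$ and let $\ell=\lfloor L/E\rfloor$. For $\theta\in[0,1]^\ell$, Transmitter $j$ sends
\[
x_j=\frac{\sqrt P}{\ell\max|\Psi|}\sum_{t=1}^{\ell}\theta_t\Psi_{jt},
\]
where the $\Psi_{jt}$ are independent copies of $\Psi$. The noiseless output at Receiver $i$ is the same linear function of a sequence $w_i$ of $\ell$ independent copies of $h_{ii}\Psi_i+V_i$. With probability tending to one, $w_i$ lies in a fixed typical set of size at most $2^{\ell E'}$, and the noise has magnitude at most $\ell$.

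Choose $\theta$ uniformly at random. Two given distinct sequences produce outputs within distance $2\ell$ with probability $O(\ell^2/\sqrt P)$. Since $\sqrt P\ge2^{\ell E}$, the union bound shows that every receiver recovers $w_i$, and hence $(\Psi_{it})_t$, with probability tending to one. Fix a $\theta$ that does at least as well as the average. By Fano's inequality, the output $y_i$ satisfies $I(x_i;y_i)\ge \ell H(\Psi)-o(\ell)$. These rates are achieved by i.i.d.\ codebooks with interference treated as noise. Let $P\to\infty$ and then $E\downarrow H(\Psi)+b$.
\end{IEEEproof}

We turn to the second ingredient. Let $n$ be a block length. We work either in $\mathbb R^n$, with $\sigma$ the identity, or in $(\mathbb R^n)^K$, with $\sigma$ the cyclic shift $(\sigma x)_i=x_{i+1}$. Let $\Gamma$ be the commutative group of maps $c\sigma^k$ with real $c\neq0$.

A \emph{signal} is a bounded random vector $A$ together with a random variable $U$, its side information. With $Z$ an independent standard Gaussian vector, put
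\[
J(A)=I(A;A+Z\mid U)=\hd(A+Z\mid U)-\hd(Z).
\]
A \emph{refinement} of a signal has the same vector and additional side information. \emph{In a sum of signals, each term is an independent copy with its own side information}, and the sum carries all of this side information. Thus $A+A$ differs from $2A$. We write $A^{(u)}$ for the sum of $u$ copies of $A$. Define the \emph{growth} and the \emph{overlap} by
\[
\rho(A|C)=J(A+C)-J(C),\qquad \omega(A,C)=J(A)-\rho(A|C).
\]

The notation $a\lesssim b$ means $a\le b+O(n)$. The implied constant may depend on the channel and on the fixed coefficients and parameters involved. It never depends on $n$, on $P$, or on the distributions of the signals. We write $a\approx b$ if $a\lesssim b\lesssim a$. Parts (a)--(d) of the next lemma are standard; see \cite{KM} for sumset inequalities of this kind.

\begin{lemma}\label{rules}
Signals obey the following rules.
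\begin{enumerate}
\item[(a)] $J(\gamma A)\approx J(A)$ for $\gamma\in\Gamma$. Refinement does not increase $J$.
\item[(b)] $0\le\rho(A|B+C)\le\rho(A|C)\le J(A)$. Moreover,
\[
\rho(A+B|C)\le\rho(A|C)+\rho(B|C),\qquad \rho(A|C)\le\rho(A|B)+\rho(B|C).
\]
\item[(c)] For $u\ge2$, $\ \rho(A|A^{(u)})\le\frac{J(A^{(u)})-J(A)}{u-1}\le\frac{J(A^{(u)})}{u}$.
\item[(d)] $\rho(-A|A)\lesssim2\rho(A|A)$.
\item[(e)] If $b=b_1+\dots+b_k$ with real $b_s$, then $\rho(bA\,|\,C_1+\dots+C_k)\lesssim\sum_s\rho(b_sA|C_s)$.
\item[(f)] Fix $c>0$. Refine $A$ to $A^*$ by revealing the side information of $C$ and the vector $A+C+cZ_0$, where $Z_0$ is an independent standard Gaussian vector. Then $J(A^*)\approx\omega(A,C)$. Consequently, $\omega(A',C')\lesssim\omega(A,C)$ whenever $A'$ refines $A$ and $C'$ refines $C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All information quantities in this proof are conditioned on the side information of the signals involved. The $Z_s$ are independent standard Gaussian vectors.

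(a) Orthogonal maps preserve $J$. For $c\ge1$, data processing gives $J(A)\le J(cA)$. Also $J(cA)=\hd(A+Z/c)-\hd(Z/c)\le J(A)+Kn\log c$. Conditioning does not increase differential entropy, which gives the second claim.

(b) We have $\rho(A|C)=I(A;A+C+Z)$, so the first chain is data processing. The other two inequalities follow from $\rho(A|C)\le\rho(A+B|C)=\rho(A|B+C)+\rho(B|C)$.

(c) By (b), the increments of the sequence $0,J(A),J(A^{(2)}),\dots$ are nonincreasing.

(d) Take three copies $A_1,A_2,A_3$ and put $Y_s=A_s+A_3+Z_s$ for $s=1,2$. The map $(Y_1,Y_2)\mapsto(Y_1-Y_2,\frac12(Y_1+Y_2))$ preserves volume, and $Z_1+Z_2$ is independent of $Z_1-Z_2$. Conditioning the second component on $A_1,A_2,Z_1-Z_2$ gives
\[
\hd(Y_1)+\hd(Y_2)\ge\hd(A_1-A_2+Z_1-Z_2)+\hd\bigl(A_3+\tfrac12(Z_1+Z_2)\bigr).
\]
By (a), this yields $J(A-A)+J(A)\lesssim2J(A+A)$.

(e) Use a single copy of $A$ in all of $Y_s=b_sA+C_s+Z_s$. The $Y_s$ are independent given $A$, so
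\[
I\Bigl(A;\sum_sY_s\Bigr)\le I(A;Y_1,\dots,Y_k)\le\sum_sI(A;Y_s)=\sum_s\rho(b_sA|C_s).
\]
The left side is $\rho(bA|\sum_sC_s)$ computed with noise variance $k$. By (a), changing the variance to one costs $O(n)$.

(f) Put $Y=A+C+cZ_0$. The chain rule gives $J(A^*)+I(A;Y)=I(A;A+Z,Y)$. The right side lies between $J(A)$ and $J(\sqrt{1+c^{-2}}A)$, and $I(A;Y)\approx\rho(A|C)$ by (a). This proves the first claim. Refining $A$ and $C$ refines $A^*$, which proves the second.
\end{IEEEproof}

We now come to the third ingredient. A \emph{list} $S$ is a finite nonempty sequence of elements of $\Gamma$, with repetitions allowed. Put $SA=\sum_{\gamma\in S}\gamma A$, with an independent copy of $A$ for each entry. The product $TS$ of two lists is the list of all products of an entry of $T$ and an entry of $S$, counted with multiplicity. Thus $(TS)A=T(SA)$.

The next lemma says that if $T$ enlarges a signal only slightly, then after some conditioning $T$ can be applied repeatedly at a small relative cost each time. The proof follows Petridis's proof of Pl\"unnecke's inequality \cite{Pet}, with refinements in place of subsets. Testing a minimizer against its own conditionings is also central in \cite{GGMT}.

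\begin{lemma}\label{plunnecke}
Fix a list $T$ and a number $\kappa>1$. Every signal $X$ has a refinement $A$ such that
\begin{equation}\label{retain}
J(X)\lesssim J(A)+\frac{J(TX)-J(X)}{\kappa-1}
\end{equation}
and, for every fixed list $S$,
\begin{equation}\label{iterate}
J(TSA)\lesssim\kappa J(SA).
\end{equation}
\end{lemma}
\begin{IEEEproof}
On refinements of $X$, the functional $\Phi(A)=J(TA)-\kappa J(A)$ is at least $-\kappa J(X)$. Choose $A$ with $\Phi(A)$ within $1$ of the infimum. Then $\Phi(A)\le\Phi(X)+1$ and $J(TA)\gtrsim J(A)$, which give (\ref{retain}).

Let $C$ be any signal, and form $A^*$ as in Lemma~\ref{rules}(f) with $c=1$. It is a refinement of $X$, and $J(A^*)\approx\omega(A,C)$. The side information of $TA^*$ contains a vector $A_\gamma+C_\gamma+Z_\gamma$ for each entry $\gamma$ of $T$. It therefore determines $TA+TC+\sum_{\gamma\in T}\gamma Z_\gamma$. The last sum is white Gaussian noise of fixed variance. Parts (a) and (f) now give $J(TA^*)\lesssim\omega(TA,TC)$. Hence
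\[
\Phi(A)\le\Phi(A^*)+1\lesssim\omega(TA,TC)-\kappa\,\omega(A,C)
=\Phi(A)-\rho(TA|TC)+\kappa\rho(A|C).
\]
Thus $\rho(TA|TC)\lesssim\kappa\rho(A|C)$. Apply this to $\gamma^{-1}C$, and use (a) and the commutativity of $\Gamma$. For each fixed $\gamma\in\Gamma$ we obtain
\[
J\bigl(T(\gamma A+C)\bigr)-J(TC)\lesssim\kappa\bigl(J(\gamma A+C)-J(C)\bigr).
\]
Start from $C=0$ and add the terms of $SA$ one at a time. The resulting inequalities sum to (\ref{iterate}).
\end{IEEEproof}

\section{Proofs of the Main Theorems}

\subsection{System Model}
Receiver $i$ observes
\[
y_i=\sum_{j=1}^Kh_{ij}x_j+z_i ,
\]
where the noise $z_i$ is white Gaussian with unit variance. The gains are real, nonzero, time invariant, and known to all nodes. The messages are independent and uniform, and each codeword of length $n$ has energy at most $nP$. With $C_{\rm sum}(P)$ the sum capacity, $\DOF=\limsup_{P\to\infty}C_{\rm sum}(P)/L$. Our proofs give the same bounds for the lower limit.

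Both converses start from the following consequences of Fano's inequality. Take the channel in standard form, an achievable rate tuple $(R_1,\dots,R_K)$, and a code for it of sufficiently large length $n$. Regard the random codewords $X_j$ as signals without side information, and put
\[
I_i=\sum_{j\ne i}h_{ij}X_j,\qquad \Delta=n\Bigl(\frac K2L-\sum_iR_i\Bigr).
\]

\begin{lemma}\label{balance}
We have $\Delta\gtrsim0$, and for all indices,
\begin{gather}
J(X_j)\gtrsim nR_j\gtrsim \tfrac12nL-\Delta,\qquad J(I_i)\lesssim n(L-R_i),\label{b1}\\
\rho(X_j|X_l)\lesssim4\Delta,\qquad\rho(\lambda_kX_1|X_1)\lesssim6\Delta,\label{b2}\\
\omega(G_iX_j,X_j)\lesssim10\Delta.\label{b3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Fano's inequality gives $nR_i\lesssim\rho(G_iX_i|I_i)$. The power constraint gives $J(G_iX_i+I_i)\lesssim nL$. Hence, for $j\neq i$,
\[
nR_j\lesssim J(X_j)\lesssim J(I_i)\lesssim n(L-R_i).
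\]
In particular $n(R_i+R_j)\lesssim nL$. Averaging over all pairs gives $\Delta\gtrsim0$. Averaging over the pairs that omit User $j$ gives $nR_j\gtrsim\frac12nL-\Delta$. This proves (\ref{b1}), and shows that every term of the chain is within $\Delta+O(n)$ of $\frac12nL$. For distinct $i,j,l$ it follows that
\begin{equation}\label{pair}
\rho(h_{ij}X_j|h_{il}X_l)\lesssim J(I_i)-J(X_l)\lesssim2\Delta .
\end{equation}

Applied at Receivers 1 and 2, this bounds $\rho(X_j|X_3)$ and $\rho(X_3|X_j)$ by $2\Delta+O(n)$ for all $j\ne3$. The triangle inequality in Lemma~\ref{rules}(b) gives the first part of (\ref{b2}), including the case $j=l$. If $\lambda_k=h_{ij}$, then $i,j\ge2$ and $h_{i1}=1$, so
\[
\rho(\lambda_kX_1|X_1)\le\rho(\lambda_kX_1|\lambda_kX_j)+\rho(\lambda_kX_j|X_1)\lesssim6\Delta .
\]
Finally, each row $i$ has an entry $h_{il}=1$ with $l\ne i$. Therefore
\[
\tfrac12nL-\Delta\lesssim\rho(G_iX_i|X_l)\le\rho(G_iX_i|G_iX_j)+\rho(G_iX_j|X_j)+\rho(X_j|X_l)\lesssim\rho(G_iX_j|X_j)+8\Delta .
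\]
Together with $J(G_iX_j)\lesssim\frac12nL+\Delta$, this proves (\ref{b3}).
\end{IEEEproof}

\subsection{Three-user and Circulant Gaussian Interference Channels: The Leading Constant}
In this subsection we prove Theorem~\ref{sharp}. Note that $\nu\ge\sqrt2$.

\emph{Achievability.}
Let $F=\mathbb Q(c_1,\dots,c_{K-1})\subset\mathbb R$, let $f$ be its degree, and let $\mathcal O$ be its ring of integers. Then $c_k\in\mathcal O$. We use the circulant form of the channel. Its direct gains are $\varphi_iG_i$, where the nonzero numbers $\varphi_i\in F$ depend only on the $c_k$.

Equip $F\otimes\mathbb R\cong\mathbb R^f$ with the Euclidean norm $\|x\|^2=\sum_\iota|\iota(x)|^2$, where $\iota$ runs over the embeddings of $F$ in $\mathbb C$. In this space $\mathcal O$ is a lattice. Fix a bounded fundamental cell, of volume $V$. All conjugates of $c_k$ have modulus $|c_k|$, so multiplication by $c_k$ is $|c_k|$ times an isometry.

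Fix $\eta>0$. By truncating a Gaussian, choose a bounded random vector $\xi\in\mathbb R^f$ with mean zero, $\mathbb E\|\xi\|^2\le f$, and $\hd(\xi)\ge\frac f2\log(2\pi e)-\eta$. For large $s$, let $\Psi\in\mathcal O$ be the lattice point whose cell contains $s\xi$. Put $E_s=\frac f2\log(2\pi es^2)-\log V$. Then
\[
H(\Psi)\ge\hd(s\xi)-\log V\ge E_s-\eta .
\]
The interference $V_i=\sum_kc_k\Psi_{i+k}$ lies in $\mathcal O$. Add to it an independent vector uniform on the cell. The result has differential entropy $H(V_i)+\log V$ and second moment at most $(s\nu\sqrt f+O(1))^2$. The Gaussian entropy bound gives
\[
H(V_i)\le E_s+f\log\nu+o(1).
\]

Suppose that $\varphi_iG_i\Psi_i+V_i$ does not determine $\Psi_i$. Then $G_i\varphi_i\psi=w$ for nonzero $\psi,w\in\mathcal O$ of Euclidean norm $O(s)$. Clear the fixed denominator of $\varphi_i$ and take field norms. This expresses $G_i^f$ as a quotient of two integers of size $O(s^f)$. Its height is at least $N^f$, so $N\le Cs$, where $C$ depends only on the $c_k$ and $\eta$. The choice $s=N/(2C)$ rules this out. Now $E_s=f\log N+O(1)$, and Lemma~\ref{coding} gives
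\[
\frac K2-\DOF\le\frac{K\,(f\log\nu+\eta+o(1))}{4f\log N}.
\]
Since $\eta$ is arbitrary, the loss is at most the stated amount.

\emph{Converse.}
We work in $(\mathbb R^n)^K$ with the lists
\[
T=(c_1\sigma,c_2\sigma^2,\dots,c_{K-1}\sigma^{K-1}),\qquad T_0=(1,1,-1).
\]
For a large integer $m$, put $m'=\lceil\sqrt m\rceil$ and $W=T_0^{m'}T^{Km}$. The next lemma says that $WR$ absorbs all integer multiples of $R$ up to about $\nu^{Km}$. This is the source of the constant in the theorem.

\begin{lemma}\label{absorb}
There are integers $M=M_m$ and positive numbers $\beta=\beta_m$, depending only on $m$ and the $c_k$, with $\log M=Km\log\nu-O(\log m)$ and $\beta\to0$ as $m\to\infty$, such that the following holds. For all large $m$, every signal $R$ and every integer $x$ with $|x|\le M$ satisfy
\[
\rho(xR\,|\,WR)\lesssim\beta\,\bigl(J(WR)-J(R)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $\alpha_k=c_k^K$. Let $e$ run over the vectors of $K-1$ nonnegative integers with sum $m$, and set
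\[
s_e=\prod_k\alpha_k^{e_k},\qquad\mu_e=\frac{(Km)!}{\prod_k(Ke_k)!},\qquad\Lambda^2=\sum_e\mu_es_e^2,\qquad M=\lfloor\Lambda\rfloor .
\]
Since $\sigma^K$ is the identity, the list $T^{Km}$ contains disjoint sublists, indexed by $e$, consisting of $\mu_e$ copies of the integer $s_e$. The numbers $\mu_es_e^2/\nu^{2Km}$ are multinomial probabilities with parameters $c_k^2/\nu^2$, evaluated at the points $Ke$. Their sum is at most one. Some $Ke$ is within bounded distance of the mean, and by Stirling's formula its probability is at least $m^{-O(1)}$. This gives the estimate for $\log M$.

We first write $x=\sum_ex_es_e$ with small integers $x_e$. An integer solution exists, because the $s_e$ include the numbers $\alpha_k^m$, whose greatest common divisor is one. A real solution is $x_e^*=x\mu_es_e/\Lambda^2$, and it satisfies $\sum_e(x_e^*)^2/\mu_e\le1$.

If $e'$ arises from $e$ by moving one unit from position $k$ to position $l$, then $\alpha_ls_e-\alpha_ks_{e'}=0$. The coefficient vectors of these relations span all real solutions of the homogeneous equation. Indeed, the moves connect all indices $e$, so a vector orthogonal to all these coefficient vectors is proportional to $(s_e)$. Expand the difference between the integer solution and $(x_e^*)$ in these vectors, and subtract the integer parts of the expansion from the integer solution. Each $e$ occurs in at most $K^2$ relations. We obtain an integer solution with $|x_e-x_e^*|\le C_1:=K^2\max_k|\alpha_k|$. Hence
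\begin{equation}\label{small}
|x_e|\le(1+C_1)\mu_e,\qquad\sum_e\frac{x_e^2}{\mu_e}\le2+2C_1^2(m+1)^K .
\end{equation}

The list $T_0^{m'}$ contains each of $1$ and $-1$ at least $t=2^{m'-1}$ times. For each $e$ with $x_e\ne0$ we can therefore select from $W$ a total of $|x_e|$ groups, each consisting of
\[
u_e=\lfloor t\mu_e/|x_e|\rfloor
\]
copies of $\operatorname{sgn}(x_e)s_e$, with all groups disjoint. For large $m$, (\ref{small}) gives $t\mu_e/|x_e|\ge3$, so $u_e-1\ge t\mu_e/(3|x_e|)$. Write $x$ as the sum of one term $\operatorname{sgn}(x_e)s_e$ for each group. Parts (a), (b), (e), and (c) of Lemma~\ref{rules}, together with $J(R^{(u_e)})\lesssim J(WR)$, give
\[
\rho(xR|WR)\lesssim\sum_{e:\,x_e\ne0}|x_e|\,\rho(R|R^{(u_e)})\lesssim\frac3t\sum_e\frac{x_e^2}{\mu_e}\,\bigl(J(WR)-J(R)\bigr).
\]
As $J(WR)\gtrsim J(R)$, we may take $\beta=6\bigl(1+C_1^2(m+1)^K\bigr)/t$, which tends to zero.
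\end{IEEEproof}

Let $G=a/b$ be a standard direct gain of height $N$, in lowest terms. Take the codewords of Lemma~\ref{balance}. Multiply them by the constants that bring the cross gains to circulant form, and stack them into one signal $X\in(\mathbb R^n)^K$. The blocks of $TX$ are independent, because no block of any copy of $X$ is used twice. The $i$th block is distributed as a constant multiple of $I_i$. Summing (\ref{b1}) and (\ref{b3}) over the blocks gives
\begin{equation}\label{stack}
J(X)\gtrsim\tfrac K2nL-\Delta,\qquad J(TX)-J(X)\lesssim2\Delta,\qquad\omega(GX,X)\lesssim10K\Delta .
\end{equation}

Fix $\eta\in(0,1)$, and put
\[
\tau=(1-\eta)\frac{\log\nu}{\log N},\qquad\kappa=1+\tau .
\]
Let $A$ be the refinement of $X$ given by Lemma~\ref{plunnecke}. We claim that, for all sufficiently large $N$,
\begin{equation}\label{collide}
J(aA+bA)\lesssim(2-\eta/2)\,J(A).
\end{equation}

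First we bound the cost of $W$. Let $B$ be any signal, and let $\gamma_1,\gamma_2$ be the first two entries of $T$. Both $\rho(\gamma_1B|\gamma_2B)$ and $\rho(\gamma_2B|\gamma_1B)$ are $\lesssim J(TB)-J(B)$. The triangle inequality and rule (a) give $\rho(B|B)\lesssim2(J(TB)-J(B))$. By rules (b) and (d),
\[
J(T_0B)-J(B)\lesssim6\bigl(J(TB)-J(B)\bigr).
\]
With (\ref{iterate}) and $1+6\tau\le\kappa^6$, this shows that for every fixed list $S$,
\[
J(WSA)\lesssim(1+\zeta)J(SA),\qquad\text{where }\ \zeta=\kappa^{Km+6m'}-1 .
\]
Put $R=WA$. Then $J(R)\lesssim(1+\zeta)J(A)$ and $J(WR)-J(R)\lesssim\zeta J(R)$. Applying Lemma~\ref{absorb} to $A$ and to $R$ gives
\begin{align}
\rho(xA|R)&\lesssim\beta\zeta J(A)\qquad(x\in\mathbb Z,\ |x|\le M),\label{digit}\\
\rho(MR|R)&\le J(WR)-J(R)+\rho(R|WR)+\rho(MR|WR)\lesssim(1+2\beta)\,\zeta J(R).\label{step}
\end{align}

Next we expand $a$ and $b$ in base $M$. Let $k=\lfloor\log N/\log M\rfloor$ and $E=R+MR+\dots+M^kR$. By rules (a) and (b), adding the term $M^jR$ to the preceding terms increases $J$ by at most $\rho(M^jR|M^{j-1}R)\approx\rho(MR|R)$. Hence $J(E)\lesssim J(R)+k\rho(MR|R)$. Write $a=\sum_{j=0}^ka_jM^j$ with integers $|a_j|<M$. Rule (e) and (\ref{digit}) give
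\[
\rho(aA|E)\lesssim\sum_{j=0}^k\rho(a_jM^jA\,|\,M^jR)\lesssim(k+1)\beta\zeta J(A),
\]
and the same bound holds for $b$. Using (\ref{step}), we obtain
\begin{align*}
J(aA+bA)&\le J(E)+\rho(aA|E)+\rho(bA|E)\\
&\lesssim\Bigl[(1+\zeta)\bigl(1+(1+2\beta)k\zeta\bigr)+2(k+1)\beta\zeta\Bigr]J(A).
\end{align*}
For fixed $m$ and $N\to\infty$, we have $\zeta\to0$ and
\[
k\zeta\to(1-\eta)\frac{(Km+6m')\log\nu}{\log M}.
\]
As $m\to\infty$, the last fraction tends to one and $\beta$ tends to zero. We can thus fix $m$, depending only on $\eta$ and the $c_k$, so that the bracket is at most $2-\eta/2$ for all large $N$. This proves (\ref{collide}).

Since $J(GA+A)\approx J(aA+bA)$, inequality (\ref{collide}) gives $\omega(GA,A)\gtrsim\frac\eta2J(A)$. By rule (f) and (\ref{stack}), $\omega(GA,A)\lesssim10K\Delta$. Substituting in (\ref{retain}) yields
\[
\tfrac K2nL-\Delta\lesssim J(X)\lesssim\Bigl(\frac{20K}{\eta}+\frac2\tau\Bigr)\Delta .
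\]
The implied constants depend on the channel and on $\eta$, but not on $P$ or the rates. Divide by $nL$ and let $P\to\infty$ with the channel fixed. We find
\[
\frac K2-\DOF\ge\frac{K/2}{1+20K/\eta+2/\tau}=(1-\eta-o(1))\,\frac{K\log\nu}{4\log N}.
\]
Since $\eta$ is arbitrary, Theorem~\ref{sharp} follows.

\subsection{$K$-user Gaussian Interference Channel: The Loss is of Order $1/D$}
We now prove Theorem~\ref{main}. The channel is in standard form.

\emph{Achievability.}
Let $\mathcal A_m$ be the set of values at $\boldsymbol\lambda$ of the polynomials that have degree less than $m$ in each variable and coefficients in $\{0,\dots,K^m-1\}$. Put $a_m=\log|\mathcal A_m|>0$. Different polynomials may have the same value, so we cannot count $\mathcal A_m$ exactly. A doubling estimate is enough.

Split each exponent below $2k$ as $e+k\epsilon$ with $0\le e<k$ and $\epsilon\in\{0,1\}$. Split each coefficient below $K^{2k}$ into two digits in base $K^k$. This writes every element of $\mathcal A_{2k}$ as a linear combination, with fixed coefficients, of $2^{r+1}$ elements of $\mathcal A_k$. Hence $a_{2k}\le2^{r+1}a_k$, and there is an $m$ with $k\le m<2k$ and
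\[
a_{m+1}\le2^{(r+1)/k}a_m .
\]
Let $\Psi$ be uniform on $\mathcal A_m$. Every cross gain is $1$ or an entry of $\boldsymbol\lambda$, so $V_i\in\mathcal A_{m+1}$ for all $i$.

Suppose that $G_i\Psi_i+V_i$ does not determine $\Psi_i$. Subtracting two representations of the same output gives $G_i=p(\boldsymbol\lambda)/q(\boldsymbol\lambda)$ with $q(\boldsymbol\lambda)\neq0$. Here $p$ and $q$ have total degree at most $2kr$ and length at most $(2k)^rK^{2k}\le2^{kK^2}$. Thus $D<2kK^2$. Consequently, whenever $2kK^2\le D$, Lemma~\ref{coding} applies and gives
\[
\DOF\ge\frac{Ka_m}{a_m+a_{m+1}}\ge\frac{K}{1+2^{(r+1)/k}}\ge\frac K2-\frac{K^3}{4k}.
\]
The last step uses $1/(1+e^x)\ge\frac12-\frac x4$ for $x\ge0$.

If $D=\infty$, let $k\to\infty$. If $2K^2\le D<\infty$, take $k=\lfloor D/(2K^2)\rfloor\ge D/(4K^2)$, which bounds the loss by $K^5/D$. If $D<2K^2$, then $K^5/D>K/2$ and the bound is trivial.

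\emph{Converse.}
For $D=\infty$ the claim follows from $\Delta\gtrsim0$. Otherwise let $G=p(\boldsymbol\lambda)/q(\boldsymbol\lambda)$ be a direct gain as in the definition of $D$. We work in $\mathbb R^n$ with
\[
X=X_1,\qquad T=(1,1,-1,\lambda_1,\dots,\lambda_r),\qquad m=3D+4,\qquad\kappa=1+\frac1{6m}.
\]
By (\ref{b2}) and rule (d), $\rho(\gamma X|X)\lesssim8\Delta$ for each entry $\gamma$ of $T$. Rule (b) then gives
\begin{equation}\label{start}
J(TX)-J(X)\lesssim8(r+2)\Delta .
\end{equation}
Let $A$ be the refinement of $X$ given by Lemma~\ref{plunnecke}, and put $R=T^mA$. Repeated use of (\ref{iterate}) gives
\[
J(R)\lesssim\kappa^mJ(A)\le e^{1/6}J(A)\le\tfrac65J(A).
\]

Write $p(\boldsymbol\lambda)$ as a sum of at most $2^D$ terms $b_s$, each a signed monomial in $\boldsymbol\lambda$ of degree at most $D$. Each such monomial occurs in $T^m$ at least $2^{m-D-1}=2^{2D+3}$ times. Indeed, the first $D+1$ factors can produce it, and each remaining factor can be either of the two entries $1$. We can therefore assign to the terms disjoint groups of entries of $T^m$, the group of $b_s$ consisting of $u=2^{D+3}$ copies of $b_s$. In particular $J(A^{(u)})\lesssim J(R)$. Rules (a), (b), (e), and (c) give
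\[
\rho\bigl(p(\boldsymbol\lambda)A\,\big|\,R\bigr)\lesssim\sum_s\rho\bigl(b_sA\,\big|\,b_sA^{(u)}\bigr)\lesssim2^D\,\frac{J(A^{(u)})}{u}\lesssim\tfrac18J(R).
\]
The same bound holds for $q$. Since $q(\boldsymbol\lambda)\ne0$,
\[
J(GA+A)\approx J\bigl(p(\boldsymbol\lambda)A+q(\boldsymbol\lambda)A\bigr)\lesssim\tfrac54J(R)\lesssim\tfrac32J(A).
\]
Thus $\omega(GA,A)\gtrsim\frac12J(A)$. On the other hand, rule (f) and (\ref{b3}) give $\omega(GA,A)\lesssim10\Delta$. Hence $J(A)\lesssim20\Delta$.

Combining this with (\ref{b1}), (\ref{retain}), and (\ref{start}), we obtain
\[
\tfrac12nL-\Delta\lesssim J(X)\lesssim20\Delta+48m(r+2)\Delta .
\]
Since $m\le7D$, $r+2\le K^2$, and $\Delta\gtrsim0$, it follows that $nL\lesssim700K^2D\,\Delta$. The implied constant depends only on the channel. Therefore
\[
C_{\rm sum}(P)\le\Bigl(\frac K2-\frac1{700K^2D}\Bigr)L+O(1),
\]
which completes the proof of Theorem~\ref{main}.

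\begin{thebibliography}{11}

\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{MOMK} A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment,'' arXiv:1001.3403, 2010.

\bibitem{EO} R.~H. Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{WSV} Y.~Wu, S.~Shamai (Shitz), and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{SB} D.~Stotz and H.~B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

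\bibitem{GSJBS} R.~G\"ul, D.~Stotz, S.~A. Jafar, H.~B\"olcskei, and S.~Shamai (Shitz), ``Canonical conditions for $K/2$ degrees of freedom,'' arXiv:2006.02310.

\bibitem{Tao} T.~Tao, ``Sum-difference exponents for boundedly many slopes, and rational complexity,'' arXiv preprint, 2025.

\bibitem{Li} E.~Li, ``A proof of Tao's conjecture on sum-difference exponents and rational complexity,'' arXiv:2612.38451, 2026.

\bibitem{KM} I.~Kontoyiannis and M.~Madiman, ``Sumset and inverse sumset inequalities for differential entropy and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Pet} G.~Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol.~32, 2012.

\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025.

\end{thebibliography}
\end{document}
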